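# Polynomial-Time Occam Synthesis for Nested Conditional Linear Arithmetic with a Fixed Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Occam solver generalizes from examples because the programs it returns are small. We show that conditional linear integer arithmetic (CLIA) has a polynomial-time Occam solver for every fixed number $d$ of inputs. Conditionals, `min` and `max` may occur anywhere in the target, including inside guards and sums, but `let`, `abs` and `mod` are excluded.

The result rests on a counting theorem: a program of size $s$ divides $\mathbb R^d$ into at most $(18s)^{11d}$ convex regions, on each of which it is affine. The usual layer-by-layer count gives only $s^{O(d\log s)}$. For fixed $d$, the theorem also yields a polynomial-time verifier and a randomized solver that, with high probability, finds an exactly correct program after $O(s^{12d+2})$ adversarial counterexamples, in polynomial time per round.

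If pseudorandom functions with polynomial-size formulas exist, then the exponents must grow linearly with $d$. Under the same assumption, adding any one excluded construct rules out a polynomial-time Occam solver even for one input.

## 1 Introduction

An oracle-guided synthesizer builds a program from input-output examples. These are either drawn at random or returned by a verifier in a counterexample-guided inductive synthesis (CEGIS) loop. In both settings one wants a solver that needs few examples and processes them quickly.

Ji, Xia, Xiong and Hu [1] brought Occam learning [2] to programming by example (PBE). Their solver *PolyGen* follows synthesis through unification (STUN) [3]: it finds linear terms that cover the examples and then joins them with guards. They prove that its output has size polynomial in the target and sublinear in the number of examples, which guarantees generalization.

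That guarantee leaves three questions open.

1. **Time.** The term search of *PolyGen* has an exponential worst-case bound. Can the guarantee be obtained in polynomial time?
2. **Language.** Its targets are *flat*: a conditional may occur only at the root or as a branch of another conditional. The CLIA grammar of syntax-guided synthesis [4] also allows conditionals inside sums and comparisons. Do such *nested* programs have polynomial-size flat equivalents?
3. **Counterexamples.** Occam's theorem concerns independent samples. Can an efficient solver also converge quickly when a verifier chooses the examples?

This paper answers all three questions positively when the number $d$ of inputs is fixed. The number of branches, the nesting depth and the constants are unrestricted.

The main obstacle is nesting. A flat program tests a fixed list of hyperplanes, so it has $O(s^d)$ regions. In a nested program, the hyperplane tested by a comparison depends on the outcomes of the comparisons below it. There may be exponentially many combinations of outcomes. We prove that only polynomially many are realized by inputs.

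Our contributions are as follows. Constants in $O(\cdot)$ may depend on $d$, except in exponents written $O(d)$ or $O(d\log s)$.

- We prove that a nested program of size $s$ has at most $(18s)^{11d}$ regions. Satisfiability and equivalence are therefore in P for fixed $d$. The bound also implies that nested programs need $n^{\Omega(\log n)}$ nodes to decide shortest-path thresholds (Section 5).
- For fixed $d$, we give a deterministic polynomial-time solver that fits $n$ examples with a flat program of size $O(s^{12d+2}(1+\ln n))$ (Section 6).
- For fixed $d$, we give a randomized polynomial-time CEGIS solver that needs $O(s^{12d+2})$ rounds with high probability. A variant solves point-wise logical specifications in time polynomial in the specification and its smallest solution (Section 7).
- Assuming pseudorandom functions with polynomial-size formulas, we show that these exponents are optimal up to a constant factor, and that `let`, `abs` and `mod` cannot be added (Section 8).

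The results are theoretical. We have not implemented the algorithms or optimized the exponents.

## 2 Related Work

**Generalization in synthesis.** Besides *PolyGen*, SynGuar [5] guarantees generalization by counting the programs that remain consistent with the examples. Neither work proves a polynomial running time. Our PBE solver keeps two features of *PolyGen*: decision lists as output and greedy set cover as a subroutine.

**Learning in fixed dimension.** Greedy covering for geometric concepts goes back to Blumer et al. [6]. Boolean combinations of halfspaces in fixed dimension are efficiently learnable from random examples [7] and from counterexamples [8]. These bounds depend on the number of hyperplanes in the target, so they essentially handle flat programs. For nested programs, a polynomial bound on that number is what was missing.

Our CEGIS solver combines known techniques: experts that may abstain [9], implicitly stored weights [10], iterative reweighting [11], and voting over sampled hypotheses [12].

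**Counting regions.** The standard method processes a parallel computation one layer at a time and multiplies the counts. It appears in algebraic lower bounds [13, 14] and in bounds for neural networks [15]. For bounded fan-in and depth $t$, it gives $2^{O(dt^2)}$ regions. We obtain $2^{O(dt)}$ for linear tests. The methods of [13, 14] also allow multiplication, which ours does not.

Hrubeš and Yehudayoff [16] bound planar shadows of Newton polytopes by monotone formula size. In our terms, this covers formulas built from `max` and $+$ over affine functions of one variable. We know of no earlier polynomial bound for nested programs in every fixed dimension.

**Sources of the proof.** Our overlay lemma uses the lexicographic-minimum argument from the proof of the fractional Helly theorem [17, §8.1]. Weibel [18] proves a related reduction from Minkowski sums of many polytopes to sums of few. Our decomposition of programs follows Spira and Brent [19]. The new step is to apply the overlay lemma at every level of that decomposition, in an induction over $d$ computations at once.

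## 3 Motivating Example and Approach Overview

Fix $k$, put $w_j=3^{k-j-1}$, and define
$$z_0=x,\qquad z_{j+1}=z_j-2\max\bigl(w_j,\min(2w_j,z_j)\bigr)+2w_j .$$
Each step folds $[0,3w_j]$ three times onto $[0,w_j]$ and uses two copies of the previous term. Thus $z_k$ has $O(2^k)$ nodes and $3^k$ linear pieces on $[0,3^k]$.

The sum $z_k(x_1)+\dots+z_k(x_d)$ has at least $3^{kd}$ regions. For fixed $d$, this exceeds $s^{1.58d}$ once its size $s$ is large. So the bound $O(s^d)$ for flat programs fails for nested ones.

A small change makes the growth exponential. With a primitive `abs`, the step $z\mapsto|z-w|$ doubles the number of pieces and uses only one copy of $z$. A polynomial bound must therefore use something specific to our operators.

**Balancing.** Fix the input, and vary the value of one subterm. Each of $+$, scalar multiplication, `min` and `max` preserves the form "an affine function clamped to an interval". A comparison reduces the value to a sign. These two facts let us express a program through nine programs of half its size and a constant number of tests.

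**Overlaying.** The regions of the nine programs must then be intersected. Multiplying their counts would be useless. However, by Helly's theorem, every cell of the overlay can be identified from just $d$ of the partitions involved.

We therefore bound the overlay of *$d$ programs at once*. They decompose into $9d$ smaller programs, and the overlay of these reduces again to overlays of $d$ programs. Halving the size costs a factor $2^{O(d)}$, which gives $s^{O(d)}$ in total.

**Synthesis.** Each region splits into polynomially many pieces described by $2d+2$ inequalities. Such a piece, together with its linear term, has a fixed number of integer parameters. Both solvers search this fixed-dimensional space.

## 4 Occam Learning for Nested Programs

### 4.1 Preliminaries: Programs and Solvers

Programs over $x_1,\dots,x_d$ are the terms $e$ of the following grammar, where $c\in\mathbb Z$:
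$$
\begin{aligned}
e&::=x_i\mid c\mid e+e\mid c\cdot e\mid \max(e,e)\mid\min(e,e)\mid \mathtt{ite}(b,e,e),\\
b&::=e\le e\mid e<e\mid e=e\mid\neg b\mid b\wedge b\mid b\vee b .
\end{aligned}
$$
We call this domain $\mathrm{CLIA}_d$ and call $b$ a *condition*. Programs are trees, so subterms are not shared. Inputs range over $\mathbb Z^d$, but we also evaluate programs on $\mathbb R^d$. The *size* of a program is its length in bits, with constants in binary.

A PBE solver receives examples $(x,p^*(x))$ of an unknown target $p^*$ and returns a consistent program.

**Definition 4.1 (Occam solver [1, 2]).** Let $\alpha\ge1$ and $0\le\beta<1$. A solver is $(\alpha,\beta)$-*Occam* if there are $c,\gamma>0$ with the following property. For every target of size $s$, every $n$ examples of it, and every $\epsilon\in(0,\frac12)$, the output has size at most $c\,s^\alpha n^\beta\ln^\gamma(1/\epsilon)$ with probability at least $1-\epsilon$.

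For fixed accuracy and confidence, such a solver generalizes from $O(s^{\alpha/(1-\beta)})$ independent examples under any distribution [1, 2].

A *CEGIS solver* proposes one program per round. The verifier accepts if the proposal equals $p^*$ on $\mathbb Z^d$. Otherwise it returns any example on which the proposal is wrong. The solver is *polynomial-time* if each round takes time polynomial in the total length of the examples received.

### 4.2 Traces

It is convenient to use a *core grammar* without conditions:
$$e::=x_i\mid c\mid e+e\mid c\cdot e\mid\max(e,e)\mid\mathtt{sel}(g,e_-,e_0,e_+).$$
Here `sel` chooses a branch according to the sign of the term $g$. Truth values become $0$ and $1$, and the other operators translate as follows.

- $\min(e,f)$ becomes $-\max(-e,-f)$.
- $e\le f$ becomes $\mathtt{sel}(e-f,1,1,0)$, and similarly for $<$ and $=$.
- $\neg b$ becomes $1-b$, while $\wedge$ and $\vee$ become $\min$ and $\max$.
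- $\mathtt{ite}(b,e,f)$ becomes $\mathtt{sel}(b,0,f,e)$.

No subterm is copied. A program or condition of size $s$ becomes a core term with at most $6s$ nodes.

**Definition 4.2 (Trace).** The *switch* of $\max(e,f)$ is $e-f$, and the switch of $\mathtt{sel}(g,\ldots)$ is $g$. The *trace* of $x\in\mathbb R^d$ lists the signs at $x$ of all switches, including those in branches that are not taken. A *region* is a nonempty set consisting of all points with one trace.

**Lemma 4.3.** Each region of a program of size $s$ is defined by at most $6s$ linear equations and strict inequalities. On the region, the program equals an affine function. All coefficients involved are integers of absolute value at most $2^{4s}$.

All proofs are in Appendix B.

## 5 Counting Regions

### 5.1 Overlays of Convex Partitions

Fix a nonempty convex set $\Omega\subseteq\mathbb R^d$. A *convex partition* is a partition of $\Omega$ into finitely many nonempty convex cells. Cells need not be open, closed or full-dimensional. The *overlay* $\bigwedge_iP_i$ consists of the nonempty intersections of one cell from each $P_i$.

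**Lemma 5.1.** For convex partitions $P_1,\dots,P_m$ with $m\ge d$,
$$\Bigl|\bigwedge_{i=1}^mP_i\Bigr|\le\sum_{S\subseteq[m],\ |S|=d}\Bigl|\bigwedge_{i\in S}P_i\Bigr|.$$

**Definition 5.2 (Level).** Fix integers $k,q\ge1$. The partition $\{\Omega\}$ has $(k,q)$-*level* $0$. A partition has level $t+1$ if it arises by overlaying $k$ partitions of level $t$ and splitting each resulting cell into at most $q$ convex parts.

The $k$ partitions may coincide, so a partition of level $t$ also has level $t+1$. Different cells may be split in unrelated ways.

**Theorem 5.3.** The overlay of any $d$ partitions of $(k,q)$-level $t$ has at most $(3kq)^{dt}$ cells. In particular, so does each such partition.

For example, take a ReLU network with $d$ inputs and fan-in at most $k$. A neuron at depth $t$ is affine on the cells of a partition of $(k,2)$-level $t$. It therefore has at most $(6k)^{dt}$ linear regions, whatever the width of the network.

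### 5.2 Regions of a Program

**Lemma 5.4.** Let $\Omega$ be bounded. Every core term with at most $2^t$ nodes is affine on each cell of some partition of $(9,36)$-level $t$.

Applying this lemma to all switches gives the main theorem.

**Theorem 5.5.** For every $d\ge1$, a core term with $N$ nodes and $d$ variables has at most $(3N)^{11d}$ traces, regardless of its constants. Hence a program of size $s$ has at most $(18s)^{11d}$ regions.

By Section 3, the constant $11$ cannot be replaced by one below $\log_2 3$.

### 5.3 Consequences

The usual way to remove a nested conditional introduces a fresh variable, which does not keep the dimension fixed. Theorem 5.5 avoids this.

**Corollary 5.6.** For fixed $d$, the following can be done in polynomial time:

- list the regions of a program, and hence produce an equivalent flat program;
- decide whether a condition has an integer solution, and find one;
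- decide whether two programs are equivalent on $\mathbb Z^d$.

The case $d=2$ also gives a lower bound for programs with many inputs.

**Corollary 5.7.** Consider a condition whose inputs are an integer $T$ and the integer edge weights of the complete acyclic digraph on $n$ vertices. Suppose it holds exactly when the distance from the first vertex to the last is at most $T$. Then it has $n^{\Omega(\log n)}$ nodes.

Repeated min-plus squaring gives a matching bound $n^{O(\log n)}$. Subtraction and branching therefore save at most a constant factor in the exponent. A region bound of $s^{O(\log s)}$ would give no superpolynomial lower bound here.

## 6 The Occam Solver

### 6.1 Overview

A *rule* consists of a guard and a term. The guard is a conjunction of $2d+2$ inequalities $a\cdot x\le b$, and the term is affine. All coefficients are integers.

A rule *fires* on $x$ if its guard holds at $x$. It is *valid* for $p^*$ if its term equals $p^*$ on every integer point where it fires.

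**Lemma 6.1.** For fixed $d$, there are $R(s)=O(s^{12d+1})$ and $B(s)=O(s)$ with the following property. Every target of size at most $s$ has a set of at most $R(s)$ valid rules such that some rule fires on each point of $\mathbb Z^d$. Their coefficients have absolute value at most $2^{B(s)}$.

### 6.2 Algorithm

The solver $\mathcal S_{\rm cover}$ does not need to know $s$. Below, the *height* of an inequality or term is its largest absolute coefficient.

1. List all subsets of the example inputs that can be cut out by one inequality. For each, compute an integer inequality of least height that cuts it out.
2. Form every guard consisting of $2d+2$ of these inequalities.
3. For each guard, compute an integer affine term of least height that fits all examples satisfying the guard. Discard the guard if no such term exists.
4. Cover the examples with the resulting rules by greedy weighted set cover, using size as the cost.
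5. Return the chosen rules as a decision list with default value $0$.

### 6.3 Properties of $\mathcal S_{\rm cover}$

**Theorem 6.2.** For fixed $d$, $\mathcal S_{\rm cover}$ runs in deterministic polynomial time. Given $n\ge1$ examples of a target of size $s$, it returns a consistent flat program of size $O(s^{12d+2}(1+\ln n))$. It is therefore a $(12d+2,\beta)$-Occam solver on $\mathrm{CLIA}_d$ for every $\beta\in(0,1)$.

The size bound does not depend on the magnitudes of the examples, so no bound on the input range is needed.

## 7 Synthesis from Counterexamples

### 7.1 Overview

A small consistent program can still be wrong on an input that the verifier chooses. The second solver therefore keeps a weight for every rule and lets the rules vote. After a mistake, the weight of some valid rule doubles while the total weight barely grows.

There are exponentially many rules. However, they are lattice points in a space of fixed dimension, so their weights can be summed exactly.

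### 7.2 Algorithm

The solver $\mathcal S_{\rm vote}$ takes a confidence parameter $\delta$ and runs stages $\sigma=1,2,4,\dots$. In stage $\sigma$, let $R=R(\sigma)$, and let $\mathcal R$ be the set of all rules of height at most $2^{B(\sigma)}$.

The stage starts with all weights equal to $1$. It repeats the following steps at most $T_\sigma=\lceil3R\ln|\mathcal R|\rceil$ times.

1. Draw $r=O(R^2\log(RT_\sigma/\delta))$ rules independently, with probability proportional to weight.
2. Propose a program that returns a value with the most votes. Each sampled rule that fires votes for the value of its term.
3. If the verifier accepts, stop. Otherwise it returns an example $(x,y)$. Among the rules that fire on $x$, double the weight of those that return $y$, and set the weight of the others to $0$.

### 7.3 Properties of $\mathcal S_{\rm vote}$

**Theorem 7.1.** Fix $d$. Each round of $\mathcal S_{\rm vote}$ takes time polynomial in $\log(1/\delta)$ and the length of the examples received. For every target of size $s$ and every verifier, the following holds with probability at least $1-\delta$. The solver returns an equivalent program within $O(s^{12d+2})$ rounds, and all its proposals have size $O(s^{O(d)}\log^3(2/\delta))$.

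Many synthesis tasks give a logical specification instead of a target function. A *point-wise specification* is a condition $\varphi(x,y)$ in $d+1$ variables. A program $p$ solves it if $\varphi(x,p(x))$ holds on all of $\mathbb Z^d$. Several outputs may be correct for one input.

**Theorem 7.2.** Fix $d$. There is a randomized algorithm that takes a point-wise specification $\varphi$ and $\delta\in(0,1)$, and returns only correct solutions. If $\varphi$ has a solution of size $s$, then with probability at least $1-\delta$ the algorithm finishes in time polynomial in $s$, $\mathrm{size}(\varphi)$ and $\log(1/\delta)$. This time includes all verification.

## 8 Limits

The following assumption is implied by the decisional Diffie–Hellman assumption [20]. Its use against learning is classical [21].

**Assumption 8.1.** There is a pseudorandom family of functions $\{0,1\}^\lambda\to\{0,1\}$, secure against polynomial-time adversaries, whose members have Boolean formulas of size $\lambda^{O(1)}$.

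**Theorem 8.2.** Under Assumption 8.1, the following hold.

1. Every polynomial-time $(\alpha,\beta)$-Occam solver on $\mathrm{CLIA}_d$ has $\alpha/(1-\beta)\ge d$.
2. For $\epsilon>0$, no polynomial-time CEGIS solver on $\mathrm{CLIA}_d$ finishes in $O(s^{d-\epsilon})$ rounds with probability at least $3/4$ for all targets and verifiers.
3. If the grammar is extended by `let`, by `abs`, or by `mod` with constant moduli, then there is no polynomial-time Occam solver even for $d=1$.

Under this assumption, the best sample exponent of a polynomial-time Occam solver is thus $\Theta(d)$, and so is the best round exponent of a polynomial-time CEGIS solver. In particular, the restriction to fixed $d$ cannot be dropped.

## 9 Conclusion

With a fixed number of inputs, nested CLIA programs have polynomially many regions. The flat programs produced by STUN solvers therefore express them with only polynomial loss. Verification, Occam synthesis and counterexample-guided synthesis all become polynomial.

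Two questions remain open. The best exponent in Theorem 5.5 lies between $d\log_23$ and $11d$. We also do not know whether a polynomial bound survives unrestricted multiplication of terms, since the regions are then no longer convex.

## A Appendix: Cited Results

- **Helly [17].** If finitely many convex sets in $\mathbb R^d$ have empty intersection, then at most $d+1$ of them already do.
- **Arrangements [17].** In fixed dimension $D$, $m$ affine functions realize $O(m^D)$ sign vectors. For rational functions of this kind, the vectors can be listed in polynomial time by adding one function at a time and testing feasibility by linear programming.
- **Lenstra [22].** Integer linear programs with a fixed number of variables are solvable in polynomial time.
- **Barvinok [23].** The integer points of a rational polytope in fixed dimension can be counted in polynomial time.
- **Chvátal [24].** On $n$ elements, greedy weighted set cover costs at most $1+\ln n$ times the optimum.
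- **Vapnik–Chervonenkis [25].** For a set family of VC dimension at most $v\ge1$, a sample of size $O(\eta^{-2}(v\log(v/\eta)+\log(1/\delta)))$ estimates the probabilities of all its sets within $\eta$, with probability at least $1-\delta$.
- **Carstensen; Mulmuley–Shah [26].** There are $n$-vertex acyclic digraphs whose edge weights are integer affine functions of one parameter, and whose source-to-sink distance has $n^{\Omega(\log n)}$ linear pieces.

## B Appendix: Proofs

### Proof of Lemma 4.3

Fix a sign for every switch. Resolve each `max` and `sel` node according to these signs, taking the first argument of `max` on a tie. This assigns a formal affine function to every subterm and every switch. The function assigned to a switch depends only on signs at nodes below it.

By induction in post-order, a point has the chosen trace exactly when every formal switch has its chosen sign there. In that case, all subterms equal their formal functions at the point. The same holds for any post-order prefix of the trace.

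Each leaf contributes at most once to a formal function, multiplied by the constants on its path. The product of the absolute values of all nonzero constants is at most $2^s$. So every coefficient is at most $6s\cdot2^s\le2^{4s}$ in absolute value. ∎

### Proof of Lemma 5.1

Choose one point from each cell of the full overlay, and call the resulting finite set $X$. For a cell $C$ of any $P_i$, put $\widehat C=\mathrm{conv}(C\cap X)$. This set is compact and is contained in $C$.

Take a cell $C_1\cap\dots\cap C_m$ of the full overlay. The compact set $\bigcap_i\widehat C_i$ is nonempty. Let $z$ be its lexicographically smallest point.

The set $H=\{y:y<_{\rm lex}z\}$ is convex and misses $\bigcap_i\widehat C_i$. By Helly's theorem, at most $d+1$ of the sets $H,\widehat C_1,\dots,\widehat C_m$ have empty intersection. One of them is $H$, because all the others contain $z$. After adding indices if necessary, we get a set $S$ of size $d$ such that $z$ is the lexicographically smallest point of $\bigcap_{i\in S}\widehat C_i$.

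Map the original cell to the pair $(S,\bigcap_{i\in S}C_i)$. This pair determines the cells $C_i$ for $i\in S$, and hence $z$. The point $z$ lies in the original cell and so determines it. The map is therefore injective. ∎

### Proof of Theorem 5.3

Let $M_t$ be the largest number of cells in an overlay of $d$ partitions of level $t$. Then $M_0=1$.

Let $P_1,\dots,P_d$ have level $t+1$, and let $O$ be the overlay of the $kd$ level-$t$ partitions from which they are built. Lemma 5.1 gives
$$|O|\le\binom{kd}{d}M_t\le(3k)^dM_t.$$

A cell of $O$ lies inside one cell of the overlay that was split to form $P_j$. It therefore meets at most $q$ cells of $P_j$, and at most $q^d$ cells of $\bigwedge_jP_j$. Hence $M_{t+1}\le(3kq)^dM_t$. ∎

### Proof of Lemma 5.4

We use induction on $t$. A term with one node is affine.

Let $e$ have more than $2^t$ and at most $2^{t+1}$ nodes. Descend from the root to a subterm $v$ that has more than $2^t$ nodes, while each of its children has at most $2^t$. Replacing $v$ or any ancestor of $v$ by a constant leaves at most $2^t$ nodes.

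Walk up from $v$. Let $g$ be the first node, possibly $v$ itself, that is the root or the first argument of a `sel`. Write $g=C[v]$, where $C$ is a context with one hole. Every step from the hole to $g$ enters a sum, a scalar product, a `max`, or a branch of a `sel`.

Form a context $L$ from $C$ by replacing each `max` and `sel` on this path by its child on the path. Only sums and scalar products remain on the path. Hence
$$L[y]=ay+L[0]$$
for a constant $a$.

**Claim.** For every $x$, there is a nonempty closed interval $J_x$, possibly unbounded, such that for all real $y$, $C[y](x)$ is the point of $J_x$ nearest to $L[y](x)$.

To see this, start at the hole with the interval $\mathbb R$ and follow the path. A sum translates the interval, and a scalar product scales it. A `max` with value $f$ changes the endpoints $l,h$ to $\max(l,f),\max(h,f)$. A `sel` that takes the branch on the path leaves the interval unchanged. A `sel` that takes another branch replaces the interval by the single value of that branch. The selector lies off the path and does not depend on $y$. This proves the claim.

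For the nearest-point map $\pi$ onto a closed interval, and for $u_-\le u\le u_+$, we have
$$\pi(u)=\max\bigl(\pi(u_-),\min(\pi(u_+),u)\bigr).$$
This is checked directly for $u$ below, inside and above the interval.

The term $v$ is bounded on $\Omega$. Choose an integer $K$ with $|K|\ge\sup_\Omega|v|$ and $aK\ge0$. Then $L[-K]\le L[v]\le L[K]$ on $\Omega$, so on $\Omega$
$$g=\max\bigl(C[-K],\ \min(C[K],\ av+L[0])\bigr).\tag{1}$$
If $g$ is not the root, only its sign matters, so
$$e=\mathtt{sel}\bigl(g,\ e[g{:=}{-1}],\ e[g{:=}0],\ e[g{:=}1]\bigr).\tag{2}$$

Consider the children of $v$, the terms $C[-K]$, $C[K]$ and $L[0]$, and the three substituted terms in (2). These are at most nine terms, each with at most $2^t$ nodes. Overlay the level-$t$ partitions that induction provides for them.

On each cell, all these terms are affine. Split the cell into at most three convex parts to make $v$ affine. Split each part in two for the `min` in (1), in two for the `max`, and in three for the sign in (2). Each split is by the sign of a function that is affine on the current part. This gives at most $3\cdot2\cdot2\cdot3=36$ convex parts, and $e$ is affine on each. ∎

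### Proof of Theorem 5.5

Choose a bounded convex $\Omega$ that contains a point with each trace. There are at most $N$ switches, and each is a core term with at most $N+1$ nodes. Choose $t$ with $N+1\le2^t\le2N$.

Lemma 5.4 gives a level-$t$ partition for each switch. Split each of its cells into at most three convex parts by the sign of that switch. Since $3\cdot9\cdot36<2^{10}$, Theorem 5.3 shows that the overlay of any $d$ of these refined partitions has at most
$$3^d\,2^{10dt}\le3^d(2N)^{10d}$$
cells.

If there are fewer than $d$ switches, add trivial partitions. By Lemma 5.1, the overlay of all the refined partitions has at most $N^d3^d(2N)^{10d}\le(3N)^{11d}$ cells. The trace is constant on each of them. ∎

### Proof of Corollary 5.6

Process the switches in post-order, and maintain the list of realizable trace prefixes. Test each of the three extensions of a prefix by linear programming, using the description from Lemma 4.3. Every realizable prefix extends to a trace, so the list never has more than $(18s)^{11d}$ entries. The final list, with the affine function of each region, is a flat program.

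A condition is constant on each region. Apply Lenstra's algorithm to each region where it is true, replacing $h>0$ by $h\ge1$. Two programs $p,p'$ are equivalent exactly when $\neg(p=p')$ has no integer solution. ∎

### Proof of Corollary 5.7

Take the graph from [26], with weights $a_e+b_e\lambda$ and concave distance function $f(\lambda)$. Choose rational points $\lambda_1,\dots,\lambda_K$ in the interiors of $K=n^{\Omega(\log n)}$ distinct pieces. Give absent edges a constant integer weight large enough to leave $f$ unchanged on an interval containing these points.

Choose a positive integer $Q$ such that all points $z_i=(Q\lambda_i,Qf(\lambda_i))$ have even integer coordinates. Suppose the given condition has $N$ nodes, and substitute $Qa_e+b_eu$ for each edge weight. The result has $O(N)$ nodes and two variables $(u,T)$. On integer points in the relevant range, it decides whether $Qf(u/Q)\le T$.

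The condition holds at every $z_i$. For $i\ne j$, the midpoint of $z_i$ and $z_j$ is an integer point. The condition fails there, because $f$ is concave and not affine between $\lambda_i$ and $\lambda_j$. Regions are convex, so the $z_i$ lie in distinct regions. Theorem 5.5 gives $K=O(N^{22})$. ∎

### Proof of Lemma 6.1

Take a region and replace each strict inequality $h>0$ by $h\ge1$. This gives a closed polyhedron $\{x:Ax\le b\}$ inside the region with the same integer points. For each $\varepsilon\in\{\pm1\}^d$, form the cone
$$\mathcal K=\{(x,\lambda):Ax\le\lambda b,\ \lambda\ge0,\ \varepsilon_ix_i\ge0\text{ for all }i\}.$$
It is pointed, and it is defined by $m\le12s+d+1$ inequalities.

We claim that each face $F$ of dimension at most $j$ is a union of at most $m^j$ cones, each generated by linearly independent extreme rays of $\mathcal K$. This is clear for $F=\{0\}$.

Otherwise, fix a generator $r$ of an extreme ray of $F$. From any $z\in F$, subtract the largest multiple of $r$ that keeps the result in $F$. This multiple is finite because $F$ is pointed. At the resulting point, some defining inequality that is strict at $r$ is tight. The point thus lies in one of at most $m$ proper faces of $F$ whose linear spans omit $r$. Apply induction to these faces, and add $r$ to each generating set. This proves the claim.

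By Cramer's rule, the extreme rays have integer generators with $O(s)$ bits. Extend each generating set to a basis of $\mathbb R^{d+1}$ by unit vectors. Its cone consists of the points whose coordinates in this basis are nonnegative on the generators and zero on the added vectors. After clearing denominators, these are at most $2d+2$ integer inequalities with $O(s)$ bits.

Set $\lambda=1$, pad with $0\le0$, and attach the affine function of the region. The resulting rules are valid and cover $\mathbb Z^d$. Their number is at most
$$(18s)^{11d}\,2^d\,(12s+d+1)^{d+1}=O(s^{12d+1}).\qquad∎$$

### Proof of Theorem 6.2

The subset cut out by $a\cdot x\le b$ is determined by the signs of $n$ linear functions of $(a,b)\in\mathbb R^{d+1}$. So there are $O(n^{d+1})$ such subsets, and they can be listed in polynomial time. By scaling, each is cut out by an integer inequality.

Every height minimization in steps 1 and 3 is an integer program in $d+2$ variables. There are polynomially many of them, so the running time is polynomial.

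Take a rule from Lemma 6.1. Each of its inequalities cuts out a listed subset. Some candidate guard therefore holds on exactly the same examples as this rule and has no larger height. The term of the rule fits these examples, so step 3 finds a term of height at most $2^{B(s)}$.

The candidates thus contain a cover by at most $R(s)$ rules, each of size $O(s)$. By Chvátal's bound, the chosen cover has size $O(s^{12d+2}(1+\ln n))$. Every chosen rule is correct on all examples on which it fires, so the decision list is consistent. ∎

### Proof of Theorem 7.1

**Implementation.** A rule is an integer point in dimension $(2d+3)(d+1)$. The effect of one counterexample on its weight depends only on the signs of $2d+3$ affine functions of that point. So the weight is constant on each of polynomially many faces of an arrangement.

The total weight $W$ is at least $1$, since some rule never fires. Barvinok's algorithm computes $W$, and also the weight inside any box of coefficients. To draw a rule, choose a uniform integer in $[1,W]$ and locate the corresponding rule by binary search on successive coordinates.

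For sampled rules $(G_j,t_j)$, put
$$V_i=\sum_{j=1}^r\mathtt{ite}(G_j\wedge t_j=t_i,\,1,\,0).$$
The proposal returns $t_i$ for the first $i$ with $\bigwedge_j V_j\le V_i$. Written as a tree, it has size $O(r^3\sigma)$. The value $\sigma$ is at most linear in the number of rounds so far, so each round takes polynomial time.

**Sampling error.** Let $\mu(x,y)$ be the fraction of the weight on rules that fire on $x$ and return $y$. Let $\hat\mu(x,y)$ be the corresponding fraction of the sample.

For $j$ fixed rules, membership in these sets is determined by the signs of $(2d+3)j$ affine functions of $(x,y)$. There are $O(j^{d+1})$ patterns, so the VC dimension is bounded in terms of $d$. With the stated $r$, the bound
$$|\mu(x,y)-\hat\mu(x,y)|\le\frac1{8R}\quad\text{for all }x,y\tag{3}$$
holds in each round with probability at least $1-\delta/T_\sigma$, conditional on the past.

**Progress.** Consider the first stage with $\sigma\ge s$, so that $\sigma<2s$. With probability at least $1-\delta$, (3) holds throughout this stage.

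Suppose the proposal returns $y'\ne y$ on a counterexample $(x,y)$. Then $\hat\mu(x,y')\ge\hat\mu(x,y)$, so the new total weight is at most
$$W\bigl(1+\mu(x,y)-\mu(x,y')\bigr)\le W\Bigl(1+\frac1{4R}\Bigr).$$

The valid rules from Lemma 6.1 never lose weight, and each counterexample doubles at least one of them. After $T$ counterexamples,
$$2^{T/R}\le|\mathcal R|\exp\bigl(T/(4R)\bigr).$$
Hence $T\le R\ln|\mathcal R|/(\ln2-\frac14)<T_\sigma$, and the verifier accepts during this stage.

Finally, $\ln|\mathcal R|=O(\sigma)$. The stages up to this one therefore take $O(s^{12d+2})$ rounds in total. ∎

### Proof of Theorem 7.2

Let $\ell=\mathrm{size}(\varphi)$. We use the same stages, with $R=(18\sigma)^{11d}$ and with $\mathcal R$ the set of integer affine terms of height at most $2^{4\sigma}$. Say that $t$ *serves* $x$ if $\varphi(x,t(x))$ holds. The weight of $t$ is $2^j$, where $j$ is the number of counterexamples of the current stage that it serves.

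In each round, sample terms $t_1,\dots,t_r$ by weight. Use Corollary 5.6 to search for an integer $x$ that none of them serves. If there is none, return the decision list with guards $\varphi(x,t_i(x))$ and terms $t_i$, which is a solution. Otherwise $x$ is the next counterexample. Its length is polynomial in $r$, $\ell$ and $\sigma$.

For a fixed counterexample $x$, Corollary 5.6 splits the $y$-axis into polynomially many intervals on which $\varphi(x,\cdot)$ is constant. Their endpoints define hyperplanes in the coefficient space of $t$. The weights are constant on the faces of this arrangement, so sampling works as before.

Given $j$ terms, the subset that serves $x$ is determined by the trace of $\sum_i\mathtt{ite}(\varphi(x,t_i(x)),1,0)$. This term has $O(j\ell)$ nodes. By Theorem 5.5 there are $O((j\ell)^{11d})$ such subsets, so the VC dimension is $O(\log(2\ell))$.

A sample of polynomial size therefore estimates, for every $x$, the weight fraction serving $x$ within $1/(8R)$, except with probability $\delta/T_\sigma$. No sampled term serves a counterexample. So each round multiplies the total weight by at most $1+1/(8R)$.

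Once $\sigma\ge s$, the at most $R$ affine pieces of a size-$s$ solution belong to $\mathcal R$, and one of them serves each integer point. The progress argument from Theorem 7.1 shows that this stage succeeds with probability at least $1-\delta$. ∎

### Proof of Theorem 8.2

Let the pseudorandom functions have formulas of size at most $\lambda^c$.

**(1)** Fix a large constant $a$, and let $m$ be a power of two with $\lambda^a\le m<2\lambda^a$. Identify the $n=m^d$ points of $\{0,\dots,m-1\}^d$ with distinct $\lambda$-bit strings, by writing the coordinates in binary and padding with zeros.

On this box, each bit is a disjunction of at most $m$ equalities. So the table of a pseudorandom function on the box is computed by a program of size
$$s=O(\lambda^cm\log m)=m^{1+c/a+o(1)}.$$

Suppose $\alpha/(1-\beta)<d$. For large enough $a$, we have $s^\alpha n^\beta=o(n)$. A distinguisher queries the whole table, runs the solver, and accepts if it obtains a consistent program of size below $n/2$. This takes time polynomial in $\lambda$.

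For large $\lambda$, it accepts a pseudorandom table with probability at least $3/4$. It accepts a random table with probability at most $2^{-n/2}$, by counting programs. This contradicts Assumption 8.1.

**(2)** Use the same targets. For large enough $a$, the assumed round bound is at most $q=\lceil n^{1-\epsilon'}\rceil$ for some $\epsilon'>0$. The distinguisher plays the verifier, always returning a wrong point from the box if there is one. It accepts if some proposal within $q$ rounds is correct on the whole box.

A pseudorandom table is accepted with probability at least $3/4$. For fixed coins of the solver, an accepted table is determined by a sequence of at most $q$ labelled points. There are at most $(2n+1)^q=2^{o(n)}$ such sequences. So a random table is accepted with probability $o(1)$, again a contradiction.

**(3)** For $0\le x<2^\lambda$ and $0\le i<\lambda$, put
$$z_0=2x+1,\qquad b_i=[\,z_i<2^{\lambda-i}\,],\qquad z_{i+1}=|z_i-2^{\lambda-i}|.$$
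Each $z_i$ is odd and lies in $(0,2^{\lambda+1-i})$, so $z_\lambda=1$. The pair $(b_i,z_{i+1})$ determines $z_i$. Hence $x\mapsto(b_0,\dots,b_{\lambda-1})$ is injective.

With `abs`, each $b_i$ has size $O(\lambda^2)$. The same holds with `let`, since $|e|$ is `let` $y=e$ `in` $\max(y,-y)$. With `mod`, use the binary digits $[\,2^i\le x\bmod2^{i+1}\,]$ instead.

In each case, a pseudorandom function of these bits is a one-input program of size $s=\lambda^{O(1)}$. Given $\alpha$ and $\beta<1$, take $n=\lambda^a$ distinct inputs, with $a$ large enough that $s^\alpha n^\beta=o(n)$. The distinguisher from (1) applies unchanged. ∎
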